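# A Stronger Path of Correlations Can Be Harder to Detect

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autoregressive path with coefficient $\psi$ is hidden in white noise on a network. We ask whether detection always becomes easier as the correlation grows, and show that it does not. Near any positive $\psi$, every finite pattern of detectable and undetectable values occurs on subgraphs of an integer lattice. We also bound this effect on all networks. For $|\psi|$ bounded away from $1$, undetectability at $\psi$ implies undetectability below a level of order $\psi$ if $\psi>0$, and of order $\psi^2$ if $\psi<0$. Both orders are optimal.

## 1 Introduction

A network in which one chain of nodes behaves differently from the rest is a basic model in anomaly detection. When the anomaly is a shift in the mean, or another change of marginal law, the theory was developed by Arias-Castro et al. (2008), Berger and Peres (2013) and Chatterjee and Zeitouni (2018). Arias-Castro, Lugosi and Verzelen (2017) introduced the variant in which the marginals are unchanged and the values along the path form an autoregressive process with coefficient $\psi$. On the lattice of dimension $d\ge3$, they proved that reliable detection is impossible for $|\psi|<C_1$ and possible for $|\psi|>C_2$. They conjectured that $C_1=C_2$.

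Behind this conjecture lies a simpler question, which does not seem to have been raised. *Is a more strongly correlated path always easier to detect?* For a shift in the mean, and for the equicorrelated anomalies of Arias-Castro et al. (2012), the answer is yes, because mixing the data with fresh noise turns a strong anomaly into a weak one. Here the same operation turns the correlations $\psi^{|i-j|}$ into $\eta\psi^{|i-j|}$, which are no longer autoregressive.

We show that the answer is no. As $\psi$ increases through positive values, the limiting minimax risk can jump between $0$ and $1$ any number of times. This happens on graphs of bounded degree, for the class of all self-avoiding paths of a given length, and although every covariance of every alternative is nondecreasing in $\psi$. For negative $\psi$ the failure is much larger: a path can be undetectable at $\psi=-0.1$ and detectable at $\psi=\pm0.011$. In the other direction, we prove a comparison bound, valid for every graph and every class, which limits how far monotonicity can fail.

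Re-entrant transitions on specially built graphs are known for Gibbs measures (Schonmann and Tanaka, 1998; Brightwell et al., 1999). In testing, Kotekal and Gao (2021) found a non-monotone effect of correlation, but there the correlation belongs to the noise, while here it is the signal. Our main example builds on the broken sample model of Bai and Hsing (2005) and Jiao et al. (2025).

Section 2 sets up the problem and states the comparison bound and a general way of building networks. Section 3 gives the examples, first for positive and then for negative correlations. Section 4 contains the proofs.

## 2 Setting and general results

### 2.1 Formulation of the problem

Let $\mathcal C$ be a class of self-avoiding paths in a finite graph with node set $\mathcal V$. We observe $X=(X_v)_{v\in\mathcal V}$. Under $\mathbb P_0$ its coordinates are independent standard normal. For $S=(s_1,\dots,s_k)\in\mathcal C$ and $\psi\in(-1,1)$, the law $\mathbb P_{S,\psi}$ is centered Gaussian with unit variances, with $\operatorname{Cov}(X_{s_i},X_{s_j})=\psi^{|i-j|}$, and with no other correlations. For a prior $\nu$ on $\mathcal C$, let $\mathbb P_{\nu,\psi}=\sum_S\nu(S)\mathbb P_{S,\psi}$. The minimax risk is
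$$
R^*_{\mathcal C,\psi}=\inf_f\Big[\mathbb P_0\{f=1\}+\max_{S\in\mathcal C}\mathbb P_{S,\psi}\{f=0\}\Big]=1-\min_\nu \mathrm{TV}(\mathbb P_{\nu,\psi},\mathbb P_0).\tag{1}
$$
The second equality is the minimax theorem. Randomizing the test $f$ makes no difference, since the laws have no atoms.

Along a sequence of graphs and classes, we call $\psi$ *detectable* if $R^*_{\mathcal C,\psi}\to0$ and *undetectable* if $R^*_{\mathcal C,\psi}\to1$.

Let $\Psi_{\rm u}$ and $\Psi_{\rm d}$ be disjoint nonempty finite subsets of $(-1,1)$. We call the pattern $(\Psi_{\rm u},\Psi_{\rm d})$ *realizable* if each of the following holds for some sequence of graphs with uniformly bounded degrees and $n\to\infty$ nodes, and some lengths $k\asymp\log n$.

**(U) Unknown starting point.** The class consists of all self-avoiding paths with $k$ nodes. Every $\psi\in\Psi_{\rm u}$ is undetectable and every $\psi\in\Psi_{\rm d}$ is detectable.

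**(K) Known starting point.** The graphs are connected, and the class consists of all self-avoiding paths with $k$ nodes that start at a given root. We have $\liminf R^*_{\mathcal C,\psi}>0$ for $\psi\in\Psi_{\rm u}$, and every $\psi\in\Psi_{\rm d}$ is detectable.

These are the two kinds of conclusion in Corollaries 2 and 1 of Arias-Castro et al. (2017).

### 2.2 A general comparison bound

We begin with the part of monotonicity that is always true. For $0<|\psi|<1$, define
$$
w(\psi)=\frac1{100}\cdot\frac{1-|\psi|}{1+|\psi|},\qquad 
g(\psi)=\begin{cases}w(\psi)\,\psi&\text{if }\psi>0,\\ w(\psi)^2\psi^2&\text{if }\psi<0.\end{cases}
$$

**Theorem 1.** *For every graph, every class $\mathcal C$ and every $\psi'$ with $|\psi'|\le g(\psi)$,*
$$
R^*_{\mathcal C,\psi}\le16\,(R^*_{\mathcal C,\psi'})^{4/5}\qquad\text{and}\qquad 1-R^*_{\mathcal C,\psi'}\le5\,(1-R^*_{\mathcal C,\psi})^{1/2}.
$$
*In particular, if $\psi'$ is detectable then so is $\psi$, and if $\psi$ is undetectable then so is $\psi'$.*

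*Remark 1.* The proof turns a large second moment of the likelihood ratio at $\psi'$ into a reliable test at $\psi$. Hypercontractivity has been used before to relate tests to Hermite moments, notably by Kunisky et al. (2019); see also Hsieh et al. (2026). Here it shows only that a certain polynomial is large with exponentially small probability. We raise that probability to nearly one by adding the derivatives of the polynomial to the test statistic.

### 2.3 A general construction

Our examples come from a finite problem that involves no graph. Take an even number of *sites*. A *pairing* $\rho$ divides the sites into pairs and gives each pair an integer *lag* $\ell\ge8$. Under $\mathbb P_{\rho,\psi}$ the sites carry standard normal variables, different pairs are independent, and a pair with lag $\ell$ is bivariate normal with correlation $\psi^\ell$.

A *scheme* $\mathcal P$ is a finite set of pairings of the same sites. Let
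$$
K_{\mathcal P}(\psi)=\min_\nu \mathrm{KL}\Big(\sum_{\rho\in\mathcal P}\nu(\rho)\mathbb P_{\rho,\psi}\,\Big\|\,\mathbb P_0\Big),
$$
where KL is the Kullback–Leibler divergence. We use the same notation for any finite family of alternatives.

**Proposition 1.** *If some scheme $\mathcal P$ satisfies $\max_{\Psi_{\rm u}}K_{\mathcal P}<\min_{\Psi_{\rm d}}K_{\mathcal P}$, then $(\Psi_{\rm u},\Psi_{\rm d})$ is realizable. If moreover all lags are even, the graphs in (U) can be taken to be subgraphs of $\mathbb Z^d$, with $d$ independent of $n$.*

*Remark 2.* The proof encodes the scheme in the longest paths of a finite graph, using a version of the exclusive-or gadget of Garey et al. (1976). It then balances divergence against branching, as Arias-Castro et al. (2008) and Berger and Peres (2013) do on trees.

## 3 Special cases: networks without a threshold

### 3.1 Positive correlations

Our main result is that, locally, there is no constraint on which values are detectable.

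**Theorem 2.** *Every $\psi_0\in(0,1)$ lies in an open interval $J\subset(0,1)$ such that every pattern $(\Psi_{\rm u},\Psi_{\rm d})$ contained in $J$ is realizable. The graphs in (U) can be taken to be subgraphs of $\mathbb Z^d$, where $d$ depends only on the pattern.*

For instance, given $\psi_1<\dots<\psi_{2q}$ in $J$, there is one sequence of networks on which $\psi_1,\psi_3,\dots$ are detectable and $\psi_2,\psi_4,\dots$ are undetectable.

The mechanism is as follows. Pairs with short lags and unknown positions create a correlation between two collective statistics $U$ and $V$. This correlation varies slowly with $\psi$. It makes a large $U$ together with a moderate $V$ rarer than under the null. Pairs with a long lag $\ell$ can shift the mean of $U$ by an amount proportional to $\psi^\ell$, which switches on abruptly as $\psi$ grows. A prior that uses this shift with small probability refills the depleted region, and so brings the alternative closer to the null.

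*Remark 3.* By Lemma 1 below, every Hermite moment of every $\mathbb P_{\nu,\psi}$ is nonnegative and nondecreasing in $\psi>0$. The plain second moment bound is therefore monotone, and cannot reveal this phenomenon.

*Remark 4.* Theorem 2 does not settle the conjecture $C_1=C_2$ for the full lattice. It shows that the analogous statement is false for subgraphs of a lattice, so a proof must use more of the geometry. It also shows that a critical value cannot in general be obtained as the infimum of the range above which detection succeeds. In our examples $J$ is short, the degrees are large constants, $k$ is the largest possible length, and the graphs in (U) are disconnected.

### 3.2 Negative correlations

When $\psi<0$, correlations at odd and even lags can cancel. This gives a failure of monotonicity over a long range.

**Theorem 3.** *Suppose that $\Psi_{\rm u}\subset(-1,0)$ and that $|\psi'|>\psi^2$ for all $\psi\in\Psi_{\rm u}$ and $\psi'\in\Psi_{\rm d}$. Then $(\Psi_{\rm u},\Psi_{\rm d})$ is realizable.*

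To summarize, let $\psi^\flat$ be the supremum of the numbers $c\ge0$ with the following property: along every sequence of graphs and classes for which $\psi$ is undetectable, every $\psi'\in[-c,c]$ is undetectable. Monotonicity in the strength of the correlation would give $\psi^\flat\ge|\psi|$. Theorems 1, 2 and 3 give the following instead.

**Corollary 1.** *We have*
$$
w(\psi)\,\psi\le\psi^\flat<\psi\quad\text{for }\psi>0,\qquad\qquad w(\psi)^2\psi^2\le\psi^\flat\le\psi^2\quad\text{for }\psi<0 .
$$

*Remark 5.* For $|\psi|\le1/2$ this determines $\psi^\flat$ up to absolute constants. We do not know whether the factor $1-|\psi|$ in $w(\psi)$ is needed. On a bipartite graph, changing the sign of $X$ on one side exchanges $\psi$ and $-\psi$, so the order $\psi^2$ requires odd cycles.

## 4 Proofs

### 4.1 Preliminaries

Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials. For a multi-index $\alpha$, let $h_\alpha(x)=\prod_vh_{\alpha_v}(x_v)$, $|\alpha|=\sum_v\alpha_v$ and $\alpha!=\prod_v\alpha_v!$. A standard normal pair with correlation $r$ has likelihood ratio
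$$
M_r(x,y)=\frac1{\sqrt{1-r^2}}\exp\Big(\frac{2rxy-r^2(x^2+y^2)}{2(1-r^2)}\Big)=\sum_{j\ge0}r^jh_j(x)h_j(y).\tag{2}
$$
The likelihood ratio of $\mathbb P_{S,\psi}$ is $\prod_jM_\psi(X_{s_j},X_{s_{j+1}})$. For a standard normal $Z$, we have $\mathbb E M_r(x,Z)=1$ and $\mathbb E[M_r(x,Z)M_s(Z,y)]=M_{rs}(x,y)$.

We use two elementary facts about divergences. First, for every event $E$,
$$
\mathrm{KL}(\mathbb P\|\mathbb P_0)\ge \mathbb P(E)\log\frac1{\mathbb P_0(E)}-\log2.\tag{3}
$$
Second, suppose that likelihood ratios $L_N$ converge in distribution to $L$ under the null. Then Fatou's lemma gives $\liminf\mathbb E_0[L_N\log L_N]\ge\mathbb E[L\log L]$. If the $L_N$ are also bounded in $L^{1+\eta}$ for some $\eta>0$, then $\mathbb E_0[L_N\log L_N]\to\mathbb E[L\log L]$.

**Lemma 1.** *Let $S$ be a path and $\alpha$ a multi-index.*

*(i) If $\psi>0$, $c\in[0,1]$ and $|\psi'|\le c\psi$, then $|\mathbb E_{S,\psi'}h_\alpha|\le c^{|\alpha|/2}\,\mathbb E_{S,\psi}h_\alpha$.*

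*(ii) For every $\psi$, we have $\mathbb E_{S,\psi^2}h_\alpha\le\mathbb E_{S,\psi}h_{2\alpha}$.*

*Proof.* For a pair $e=\{u,v\}$ of distinct nodes, let $B_e=\operatorname{Cov}(X_u,X_v)$. Then
$$\mathbb E_{S,\psi}\exp\big(\langle y,X\rangle-\|y\|^2/2\big)=\prod_{e=\{u,v\}}\exp(B_ey_uy_v).$$
Comparing coefficients gives
$$
\mathbb E_{S,\psi}h_\alpha=\sqrt{\alpha!}\,\sum_m\prod_e\frac{B_e^{m_e}}{m_e!},
$$
where $m$ runs over the loopless multigraphs with degree sequence $\alpha$. Each of them has $|\alpha|/2$ edges, which proves (i).

A nonzero term carries $\psi$ to the power $\sum_{i<j}(j-i)m_{\{s_i,s_j\}}$. This has the parity of $\sum_i i\,\alpha_{s_i}$. So for the index $2\alpha$ all terms are nonnegative, and we may keep only the multigraphs $2m$, with $m$ of degree sequence $\alpha$. The function $f(j)=(2j)!/j!$ satisfies $f(i+j)\ge f(i)f(j)$. Hence $(2\alpha)!/\alpha!\ge\prod_ef(m_e)^2$, and (ii) follows term by term. ∎

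**Lemma 2.** *Let $\lambda\ge1$ and $w=1/(100\lambda)$. Consider testing $\mathbb P_0$ against a finite family $(\mathbb P_\sigma)$ of nondegenerate centered Gaussian laws whose covariance matrices have operator norm at most $\lambda$. Let $R^*$ be the minimax risk, and let*
$$
\mathcal E=\min_\nu\sum_{\alpha\ne0}w^{|\alpha|}(\mathbb E_\nu h_\alpha)^2 .
$$
*Then $R^*\le5\,\mathcal E^{-4/5}$. If $R^*\ge1/2$, then also $\mathcal E\le72(1-R^*)$.*

*Proof.* For a single law with covariance $\Gamma$, diagonalization shows that the series equals $\det(I-w^2(\Gamma-I)^2)^{-1/2}-1$, which is finite. So $\mathcal E$ is the minimum of a squared Hilbert norm over a polytope. Let $\nu$ attain it, and let $\mathcal E_D$ be the part of the series with $|\alpha|=D$. Define
$$
Y_D=w^D\sum_{|\alpha|=D}(\mathbb E_\nu h_\alpha)\,h_\alpha,\qquad D\ge1 .
$$
Then $\mathbb E_0Y_D^2=w^D\mathcal E_D$. The first-order condition at $\nu$ reads
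$$
\sum_{D\ge1}\mathbb E_\sigma Y_D\ge\mathcal E\qquad\text{for every }\sigma.\tag{4}
$$

For the first claim we may assume $\mathcal E>1$. Put $\delta=\mathcal E^{-4/5}$ and $t_D^2=4\lambda(4D+\log(1/\delta))$. Define
$$
Y_D^*(x)=2\sum_{j=0}^D\frac{t_D^j}{j!}\,\|\nabla^jY_D(x)\|,\qquad T=\sum_{D\ge1}Y_D^*(X),
$$
where the norm is the Hilbert–Schmidt norm. We reject when $T\ge\mathcal E$.

*Under the null.* Since $Y_D$ is a combination of Hermite polynomials of degree $D$, we have $\mathbb E_0\|\nabla^jY_D\|^2=j!\binom Dj\mathbb E_0Y_D^2$. The triangle inequality and Cauchy–Schwarz with weights $(16\lambda)^j$ give
$$
\|Y_D^*\|_2\le2\sum_j\frac{t_D^j}{\sqrt{j!}}\binom Dj^{1/2}\|Y_D\|_2\le2e^{t_D^2/(32\lambda)}(1+16\lambda)^{D/2}\|Y_D\|_2\le2\delta^{-1/8}2^{-D/2}\mathcal E_D^{1/2}.
$$
The last step uses $17e\lambda w\le1/2$. Summing over $D$ yields $\|T\|_2\le2\delta^{-1/8}\mathcal E^{1/2}$. Therefore $\mathbb P_0\{T\ge\mathcal E\}\le4\delta^{-1/4}/\mathcal E=4\delta$.

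*Under the alternative.* Fix $\sigma$. A polynomial $Y$ of degree $D$ in a Gaussian vector satisfies $\mathbb EY^4\le9^D(\mathbb EY^2)^2$ (Janson, 1997, Chapter 5). By the Paley–Zygmund inequality, the closed set $A_D=\{x:|Y_D(x)|\ge\frac12|\mathbb E_\sigma Y_D|\}$ satisfies
$$\mathbb P_\sigma(A_D)\ge\tfrac9{16}\,9^{-D}\ge e^{-3D}.$$
For a standard Gaussian vector $Z$ and a closed set $A$, we have $\mathbb E e^{\operatorname{dist}(Z,A)^2/4}\le1/\mathbb P\{Z\in A\}$ (Maurey, 1991). Since $X$ is a $\sqrt\lambda$-Lipschitz image of such a vector,
$$
\mathbb P_\sigma\{\operatorname{dist}(X,A_D)>t_D\}\le e^{3D-t_D^2/(4\lambda)}=\delta e^{-D}.
$$
If $\operatorname{dist}(X,A_D)\le t_D$, Taylor's formula gives $Y_D^*(X)\ge|\mathbb E_\sigma Y_D|$. With probability at least $1-\delta$ this holds for all $D$, and then $T\ge\mathcal E$ by (4). Thus $R^*\le5\delta$.

*Second claim.* Let $\tau=1-R^*\le1/2$, and let $q$ be a positive integer with $q\tau\le1/2$. Consider the family of all $q$-fold products of the laws $\mathbb P_\sigma$. By (1) and the subadditivity of total variation, its minimax risk is at least $1/2$. By the first claim, its value of $\mathcal E$ is at most $10^{5/4}<18$. That value is at least $q\mathcal E$, as we see by keeping only the multi-indices supported on a single factor. Now take $q=\lfloor1/(2\tau)\rfloor\ge1/(4\tau)$, or let $q\to\infty$ if $\tau=0$. ∎

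### 4.2 Proof of Theorem 1

Bounding row sums shows that the covariance of $\mathbb P_{S,\psi}$ has norm at most $\lambda=(1+|\psi|)/(1-|\psi|)$. We apply Lemma 2 to these laws, with $w=w(\psi)$, and let $\nu$ attain $\mathcal E$. Lemma 1, averaged over $\nu$, gives
$$
(\mathbb E_{\nu,\psi'}h_\alpha)^2\le\begin{cases}w^{|\alpha|}(\mathbb E_{\nu,\psi}h_\alpha)^2&\text{if }\psi>0,\\ w^{2|\alpha|}(\mathbb E_{\nu,\psi}h_{2\alpha})^2&\text{if }\psi<0.\end{cases}
$$
The likelihood ratios at $\psi'$ are square integrable, because $|\psi'|\le1/100$. By Parseval's identity, $\chi^2(\mathbb P_{\nu,\psi'}\|\mathbb P_0)\le\mathcal E$ in both cases. The standard inequalities $1-\mathrm{TV}\ge1/(2+2\chi^2)$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ (Tsybakov, 2009, Section 2.4) then give
$$
R^*_{\mathcal C,\psi'}\ge\frac1{2(1+\mathcal E)},\qquad 1-R^*_{\mathcal C,\psi'}\le\tfrac12\sqrt{\mathcal E}.
$$

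The first bound of the theorem is trivial unless $R^*_{\mathcal C,\psi'}\le1/4$. In that case $\mathcal E\ge1/(4R^*_{\mathcal C,\psi'})$, and the bound follows from Lemma 2 and $5\cdot4^{4/5}<16$. The second bound is trivial unless $R^*_{\mathcal C,\psi}\ge1/2$. In that case it follows from Lemma 2 and $\frac12\sqrt{72}<5$. ∎

### 4.3 Proof of Proposition 1

We first encode the scheme in one finite graph.

**Lemma 3.** *Let $\mathcal P$ be a scheme, $\Psi\subset(-1,1)$ a finite set and $\varepsilon>0$. There is a finite connected graph $H$, with an entry node and an exit node, such that the class $\mathcal L$ of longest self-avoiding paths from entry to exit satisfies $|K_{\mathcal L}-K_{\mathcal P}|\le\varepsilon$ on $\Psi$.*

*Proof.* The construction has three parameters $n_1$, $\Lambda$ and $n_2$.

*The skeleton.* Let there be $2p$ sites. List the pairings as $\rho_1,\dots,\rho_q$, with each member of $\mathcal P$ repeated $n_1$ times. Take nodes $o_0,\dots,o_q$, where $o_0$ is the entry.

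Between $o_{a-1}$ and $o_a$ we place a *ladder*. It consists of two paths $u_0,\dots,u_{4p+3}$ and $v_0,\dots,v_{4p+3}$, called rails, with $u_0=v_0=o_{a-1}$ and $u_{4p+3}=v_{4p+3}=o_a$. For $1\le j\le4p+2$, a rung joins $u_j$ to $v_j$ through a new node of degree two. We call $u_ju_{j+1}$ and $v_jv_{j+1}$ the upper and lower edges of index $j$. For $i=1,\dots,p$, we subdivide the upper edge of index $4i$ by a new node, called a *link*, and join this link to both sites of the $i$th pair of $\rho_a$.

For each site $x$ we add a path $x,x',x''$. We join the nodes $x''$ to one another, to $o_q$, and to a new exit node. Sites and links are called *light*, and all other nodes *heavy*.

*Tours.* A *tour* is a self-avoiding path from entry to exit that visits every heavy node. We claim that, in a tour, each ladder is either *closed*, meaning that both rail edges at each of its links are used, or *open*, meaning that none of them is used.

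A tour contains every rung. So for $1\le j\le 4p+2$, each of $u_j$ and $v_j$ lies on exactly one rail edge of the tour. It follows that the lower edges in use are either those of odd index or those of even index. An unsubdivided upper edge and the lower edge of the same index cannot both be used, since they would close a cycle.

- Suppose the odd lower edges are used. Then no odd upper edge is used, so each $u_j$ uses its edge of even index. The ladder is closed.
- Suppose the even lower edges are used. Then the upper edges $4i\pm2$ are not used. So $u_{4i-1}$ uses edge $4i-1$, and $u_{4i+2}$ uses edge $4i+1$. These are then the only rail edges at $u_{4i}$ and $u_{4i+1}$, and the ladder is open.

This proves the claim.

Call a tour *complete* if it visits every link. Every tour contains the edges $xx'$, so it joins each site to exactly one link, which must lie in an open ladder. Hence some ladder is open. In a complete tour, each link of an open ladder is joined to both of its sites, so one open ladder uses all the sites. A complete tour therefore has exactly one open ladder. We call its index $a$ the *type* of the tour.

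Every type occurs. To see this, zigzag through the ladders with only ladder $a$ open. Then run through $x'',x',x,z,y,y',y''$ for each pair $\{x,y\}$ of $\rho_a$ with link $z$, and go to the exit.

*Lengths.* At a link whose pair has lag $\ell$, give the two edges to the sites the weights $4$ and $\ell-4$. Give its two rail edges the same two weights. All other edges have weight $0$. Let $\Lambda$ be an even integer larger than the sum of all weights. The *length* of an edge is its weight plus $\Lambda$ times its number of heavy endpoints.

A path from entry to exit through $j$ heavy nodes has length $2\Lambda(j-1)$ plus its total weight. So the longest such paths are tours. The weight of a tour is the sum of the lags of the links it visits. So the longest paths are exactly the complete tours.

To obtain $H$, replace each skeleton edge by $n_2$ internally disjoint paths of its length, called *strands*. A member of $\mathcal L$ is then a complete tour together with a choice of strand for each of its edges.

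*Divergences.* Fix $\psi\in\Psi$. We take three limits.

First let $n_2\to\infty$. Let $\mathcal L'$ be the family of marginal laws on the skeleton nodes, indexed by complete tours. Data processing gives $K_{\mathcal L}\ge K_{\mathcal L'}$. For the converse, fix a tour and choose its strands uniformly and independently. The likelihood ratio is a product, over the edges of the tour, of averages over $n_2$ strands. Under $\mathbb P_0$, given the skeleton variables, the terms of the average for an edge $uv$ of length $j$ are i.i.d. with mean $M_{\psi^j}(X_u,X_v)$. So the likelihood ratio converges in probability to that of the skeleton marginal. It is an average of single-path likelihood ratios, and is therefore bounded in $L^{1+\eta}$ for some $\eta>0$. The same holds for any fixed mixture of tours, and thus $K_{\mathcal L}\to K_{\mathcal L'}$.

Next let $\Lambda\to\infty$. Along a complete tour of type $a$, two skeleton nodes are at distance at least $\Lambda$ unless they belong to the same triple (site, link, site) of ladder $a$. So the skeleton covariance converges to that of a law in which these triples are independent of one another and all other nodes carry white noise. Let $\mathcal L''$ be the family of these $q$ laws. The divergence of a finite Gaussian mixture from $\mathbb P_0$ is jointly continuous in the weights and the nondegenerate covariances. Hence $K_{\mathcal L'}\to K_{\mathcal L''}$.

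Finally let $n_1\to\infty$. The $a$th law of $\mathcal L''$ has marginal $\mathbb P_{\rho_a,\psi}$ on the sites, so $K_{\mathcal L''}\ge K_{\mathcal P}$. The $n_1$ copies of a pairing $\rho$ use disjoint links. Given the site variables, their likelihood ratios are i.i.d. under $\mathbb P_0$, with mean $d\mathbb P_{\rho,\psi}/d\mathbb P_0$. As in the first limit, $K_{\mathcal L''}\to K_{\mathcal P}$.

It remains to choose $n_1$, then $\Lambda$, then $n_2$ large enough. ∎

We now prove the proposition. By Lemma 3, we can choose $H$ and integers $b\ge2$, $m\ge1$ such that
$$
\max_{\Psi_{\rm u}}K_{\mathcal L}<\theta<\min_{\Psi_{\rm d}}K_{\mathcal L},\qquad\text{where }\theta=\frac{\log b}m .
$$

*The networks.* We put copies of $H$ in series by identifying each exit with the next entry. A *tail* is a path with $3|H|$ edges, where $|H|$ is the number of nodes of $H$. Let $t\to\infty$.

- For (U), take $b^t$ disjoint chains of $mt$ copies of $H$, and attach a tail to both ends of each chain.
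- For (K), take the $b$-ary tree of depth $t$. Replace each edge by $m$ copies of $H$ in series, directed away from the root, and attach a tail to each leaf.

In both cases the degrees are bounded, and there are $b^t$ *branches*, each consisting of $mt$ copies and its tail or tails. Let $k$ be the largest number of nodes of a self-avoiding path, started at the root in case (K). Then $k\asymp t\asymp\log n$.

The copies meet only at cut nodes. So a path crosses completely every copy in which it uses an edge, with at most two exceptions, and these contribute at most $2|H|$ edges. A longest path must therefore contain the whole of each tail of its branch. Up to reversal, a member of $\mathcal C$ is thus given by a branch and a member of $\mathcal L$ in each copy along it.

*Scores.* Fix $\psi$, and let $\nu$ attain $K=K_{\mathcal L}(\psi)$. Let $L$ be the likelihood ratio of $\mathbb P_{\nu,\psi}$ on $H$. It satisfies $|\log L(x)|\le C(1+\|x\|^2)$. Differentiating the divergence at $\nu$ in the direction of a point mass gives
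$$
\mathbb E_{S,\psi}\log L\ge K\qquad\text{for all }S\in\mathcal L.\tag{5}
$$
On a given branch, let $L_j$ be $L$ evaluated on the $j$th copy. Under $\mathbb P_0$, its conditional mean given the earlier copies is $1$.

Suppose the anomalous path follows this branch, and is either fixed or drawn from $\nu$ independently in each copy. Copies $i<j$ then interact only through the exit of $i$ and the entry of $j$. These form a normal pair with correlation at most $|\psi|^{j-i-1}$ in absolute value. By the expansion (2), $|\operatorname{Cov}(\log L_i,\log L_j)|\le C|\psi|^{j-i-1}$. Hence $\sum_j\log L_j$ has variance $O(t)$, uniformly over paths. Under the random choice, the sequence $(\log L_j)$ is stationary and ergodic with mean $K$.

*Case $\psi\in\Psi_{\rm d}$.* Choose $\theta'\in(\theta,K)$, and reject if $\sum_j\log L_j>mt\theta'$ on some branch. By Markov's inequality, the type I error is at most $b^te^{-mt\theta'}\to0$. By (5) and Chebyshev's inequality, the type II error is $O(1/t)$, uniformly over $\mathcal C$.

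*Case $\psi\in\Psi_{\rm u}$.* Choose a branch uniformly, and use $\nu$ independently in each of its copies. The likelihood ratio $\bar Z$ is the average over branches of $Z=Z_{\rm tail}\prod_jL_j$. Here $Z_{\rm tail}$ comes from the tails, and its law under the alternative does not depend on $t$.

In (U), the $b^t$ variables $Z$ are i.i.d. under $\mathbb P_0$. Choose $\theta'\in(K,\theta)$ and replace $Z$ by $Z\,\mathbb I\{Z\le e^{mt\theta'}\}$. The truncated variable has null mean tending to $1$, by the law of large numbers under the alternative. The average of the truncated variables has null variance at most $b^{-t}e^{mt\theta'}\to0$. Hence $\mathbb E_0|\bar Z-1|\to0$, and $R^*_{\mathcal C,\psi}\to1$.

In (K), we use the spine argument of Lyons et al. (1995). Under the alternative, condition on the true branch and on all its variables. The other variables are white noise, and a fraction at most $b^{-i}$ of the branches share exactly $i$ tree edges with the true one. So the conditional mean of $\bar Z$ is at most
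$$
(1+Z_{\rm tail})\sum_{i=0}^tb^{-i}\prod_{j\le mi}L_j .
$$
Since $mK<\log b$, the ergodic theorem shows that the corresponding infinite series converges almost surely. So there is $C\ge1$ such that, for every $t$, the event $\{\bar Z\le C\}$ has probability at least $1/2$ under the alternative. Consequently
$$R^*_{\mathcal C,\psi}\ge\mathbb E_0\min(1,\bar Z)\ge\frac1{2C}.$$

*Embedding.* If all lags are even, every skeleton edge has length $2j+2$ for some $j\ge1$. Take one lattice direction $e_v$ for each skeleton node $v$ of $H$, and one direction $e_\sigma$ for each strand $\sigma$. Place $v$ at $e_v$. Route a strand from $u$ to $v$ through the points
$$
e_u+e_\sigma,\ \dots,\ e_u+je_\sigma,\quad je_\sigma,\quad e_v+je_\sigma,\ \dots,\ e_v+e_\sigma .
$$
Translate successive copies of $H$ by $e_{\rm exit}-e_{\rm entry}$. No strand joins the entry to the exit, so the copies meet only where intended. Use one more direction for the tails, and another to translate the chains apart. This embeds the graphs of (U) in a lattice of fixed dimension. ∎

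### 4.4 Proof of Theorem 2

*The scheme.* Take $2N$ left cells and $N$ right cells, each consisting of two sites. Write $\xi_1,\dots,\xi_{2N}\in\mathbb R^2$ and $\zeta_1,\dots,\zeta_N\in\mathbb R^2$ for their variables. A pairing is given by an injection $\pi:\{1,\dots,N\}\to\{1,\dots,2N\}$ and a lag $\ell$, as follows.

- The first site of right cell $j$ is paired with the first site of left cell $\pi(j)$, and likewise for the second sites. These pairs have lag $8$.
- In each of the other $N$ left cells, the two sites are paired with each other, with lag $\ell$.

For $\phi\in\Psi_{\rm u}$, let $\ell_N(\phi)$ be the smallest even integer $\ell$ with $\phi^\ell\sqrt{N/2}\le1$. For large $N$ it is at least $8$, and
$$
\phi^2<\phi^{\ell_N(\phi)}\sqrt{N/2}\le1.\tag{6}
$$
The scheme $\mathcal P_N$ consists of all $(\pi,\ell)$ with $\ell\in\{2N\}\cup\{\ell_N(\phi):\phi\in\Psi_{\rm u}\}$.

Fix $\psi\in(0,1)$ and put $r=\psi^8$. Let $L_{N,s}$ be the likelihood ratio when $\pi$ is uniform and the pairs inside the unmatched left cells have correlation $s$. By symmetry and convexity, the minimum defining $K_{\mathcal P_N}(\psi)$ is attained by a mixture of the $L_{N,\psi^\ell}$.

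*The limit experiment.* Let $\beta$ range over $\{0,1,2,\dots\}^2\setminus\{(0,0)\}$. Under the law $\mathbb W$, let all the variables $U_\beta,V_\beta$ be independent standard normal. Under $\mathbb Q_\mu$, let the pairs $(U_\beta,V_\beta)$ be independent and normal, with unit variances and correlations
$$\gamma_\beta=r^{|\beta|}/\sqrt2 .$$
All means under $\mathbb Q_\mu$ are zero, except that $U_{(1,1)}$ has mean $\mu$. Since $\sum_\beta\gamma_\beta^2<\infty$, the density $L_\mu=d\mathbb Q_\mu/d\mathbb W$ exists and is square integrable. The case $\mu=0$ is the Gaussian limit of a broken sample with unequal sizes; compare Jiao et al. (2025).

**Lemma 4.** *Suppose that $\mu_N=s_N\sqrt{N/2}$ lies in $[0,1]$ and converges to $\mu$. Then, under $\mathbb P_0$, the variables $L_{N,s_N}$ are bounded in $L^2$ and converge in distribution to $L_\mu$ under $\mathbb W$. The convergence holds jointly for any finite number of such sequences.*

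*Proof.* For a finitely supported array $a=(a_\beta)$ of nonnegative integers, write
$$
|a|=\sum_\beta a_\beta,\qquad\|a\|=\sum_\beta|\beta|a_\beta,\qquad a!=\prod_\beta a_\beta!,\qquad\binom na=\frac{n!}{(n-|a|)!\,a!},
$$
with $\binom na=0$ if $|a|>n$. The last number counts the labelings $(\beta_1,\dots,\beta_n)$ in which each nonzero $\beta$ occurs $a_\beta$ times and the remaining labels are $(0,0)$. Let $H^n_a(\xi)$ be the sum of $\prod_ih_{\beta_i}(\xi_i)$ over these labelings, divided by $\binom na^{1/2}$.

The functions $H^n_a$ with $|a|\le n$ form an orthonormal basis of the symmetric square integrable functions of $n$ cells. By the limit theorem for degenerate symmetric statistics (Rubin and Vitale, 1980; Dynkin and Mandelbaum, 1983), any finite number of them converge jointly in distribution to the variables $h_a(U)=\prod_\beta h_{a_\beta}(U_\beta)$.

The function $L_{N,s}$ is square integrable, symmetric in the left cells, and symmetric in the right cells. Its coefficient on $H_a^{2N}(\xi)H_b^N(\zeta)$ is the expectation of this product under any fixed $\pi$. By (2), a matched couple of cells contributes $r^{|\beta|}$ if both have label $\beta$, and $0$ if their labels differ. An unmatched cell contributes $s^j$ if its label is $(j,j)$, and $0$ otherwise. So the coefficient vanishes unless $c=a-b$ is nonnegative and supported on the labels $(j,j)$. In that case it equals
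$$
\binom{2N}a^{-1/2}\binom Nb^{1/2}\binom Nc\,r^{\|b\|}s^{\|c\|/2}.\tag{7}
$$

We have $\binom Nb\binom Nc\le\binom{2N}a$. For $N\ge4$ we also have $Ns_N^{2j}\le2^{2-j}$. So at $s=s_N$ the square of (7) is at most
$$
r^{2\|b\|}\prod_{j\ge1}\frac{(Ns_N^{2j})^{c_{(j,j)}}}{c_{(j,j)}!}\le r^{2\|b\|}\prod_{j\ge1}\frac{(2^{2-j})^{c_{(j,j)}}}{c_{(j,j)}!}.\tag{8}
$$
The right side does not depend on $N$, and its sum over $b$ and $c$ is $e^4\prod_\beta(1-r^{2|\beta|})^{-1}<\infty$. This proves the $L^2$ bound. It also shows that the expansion can be truncated with an error that is small in $L^2$, uniformly in $N$.

It remains to find the limits of the coefficients. If $c_{(j,j)}>0$ for some $j\ge2$, the left side of (8) tends to $0$. Otherwise, with $i=c_{(1,1)}$, the expression (7) converges to
$$
\sqrt{\frac{a!}{b!}}\;\frac{\mu^i}{i!}\prod_\beta\gamma_\beta^{b_\beta}.
$$
In all cases the limit equals $\mathbb E_{\mathbb Q_\mu}[h_a(U)h_b(V)]$. This follows by comparing coefficients in the identity
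$$\mathbb E\exp(xU+yV-x^2/2-y^2/2)=\exp(\mu x+\gamma xy),$$
which holds for a normal pair with means $(\mu,0)$, unit variances and correlation $\gamma$. So the limits are the Hermite coefficients of $L_\mu$. ∎

*A rare shift lowers the divergence.* Let
$$
A(\psi)=\mathrm{KL}(\mathbb Q_0\|\mathbb W)=-\frac12\sum_{j\ge1}(j+1)\log\Big(1-\frac{r^{2j}}2\Big),\qquad\kappa(\psi)=\frac{\gamma^2}{2(1-\gamma^2)},
$$
where $\gamma=\gamma_{(1,1)}=r^2/\sqrt2$. By (2), $\log L_0$ is a quadratic expression with no linear part, and the coefficient of $U_{(1,1)}^2$ in it is $-\kappa$. Therefore
$$
\mathbb E_{\mathbb Q_\mu}\log L_0=A-\kappa\mu^2 .
$$
Let $\mu\in[0,1]$ and $\bar{\mathbb Q}=(1-\varepsilon)\mathbb Q_0+\varepsilon\mathbb Q_\mu$. Since $\gamma^2\le1/2$,
$$
\mathrm{KL}(\bar{\mathbb Q}\|\mathbb Q_0)\le\chi^2(\bar{\mathbb Q}\|\mathbb Q_0)=\varepsilon^2\big(e^{\mu^2/(1-\gamma^2)}-1\big)\le7\varepsilon^2\mu^2 .
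$$
With $\varepsilon=\kappa/14$ we obtain
$$
\mathrm{KL}(\bar{\mathbb Q}\|\mathbb W)=\mathrm{KL}(\bar{\mathbb Q}\|\mathbb Q_0)+\mathbb E_{\bar{\mathbb Q}}\log L_0\le A-\frac{\kappa^2\mu^2}{28}.\tag{9}
$$

*Case $\psi\in\Psi_{\rm u}$.* Use the lag $\ell_N(\psi)$ with probability $\varepsilon=\kappa/14$, and the lag $2N$ otherwise. For the lag $2N$ we have $\mu_N\to0$. For the lag $\ell_N(\psi)$, (6) shows that every subsequence has a further subsequence along which $\mu_N\to\mu\in[\psi^2,1]$. Lemma 4 and (9) give
$$
\limsup_NK_{\mathcal P_N}(\psi)\le A(\psi)-\Delta(\psi),\qquad\text{where }\Delta(\psi)=\frac{\kappa(\psi)^2\psi^4}{28}.\tag{10}
$$

*Case $\psi\notin\Psi_{\rm u}$.* For the lag $\ell_N(\phi)$, (6) shows that $\mu_N$ is of order $(\psi/\phi)^{\ell_N(\phi)}$. So for each lag in the scheme, $\mu_N$ tends either to $0$ or to $\infty$. Consider a subsequence along which $K_{\mathcal P_N}(\psi)$ is bounded and the optimal weights of the lags converge.

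Under a pairing, the statistic $(2N)^{-1/2}\sum_ih_{(1,1)}(\xi_i)$ has mean $\mu_N$ and variance at most $2$. Under the null it has mean $0$ and variance $1$. By Chebyshev's inequality and (3), the total weight of the lags with $\mu_N\to\infty$ must tend to $0$. Their contribution to the optimal likelihood ratio then tends to $0$ in $L^1$. By Lemma 4, that likelihood ratio converges in distribution to $L_0$. Fatou's lemma gives
$$
\liminf_NK_{\mathcal P_N}(\psi)\ge A(\psi).\tag{11}
$$

*Conclusion.* The functions $A$ and $\Delta$ are continuous and positive on $(0,1)$, and they do not depend on the pattern. So $\psi_0$ lies in an open interval $J$ with $\sup_J(A-\Delta)<\inf_JA$. For any pattern in $J$, (10) and (11) show that $\mathcal P_N$ satisfies the condition of Proposition 1 when $N$ is large. All its lags are even. ∎

### 4.5 Proof of Theorem 3

Choose $\tau$ with $\max_{\phi\in\Psi_{\rm u}}\phi^2<\tau<\min_{\psi\in\Psi_{\rm d}}|\psi|$. Let $\ell\to\infty$ and $N=\lfloor\tau^{-2\ell}\rfloor$. Fix $N$ pairs of sites, with variables $(X_i,X_i')$.

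For $\phi\in\Psi_{\rm u}$, a pairing of *kind* $\phi$ gives lag $\ell$ to exactly $\lfloor N|\phi|/(1+|\phi|)\rfloor$ of these pairs, and lag $\ell+1$ to the others. The scheme $\mathcal P_\ell$ consists of all pairings of all kinds. Under a pairing of kind $\phi$, the correlations $s_1,\dots,s_N$ of the pairs satisfy
$$
\sum_is_i=N\psi^\ell\,\frac{\psi-\phi}{1+|\phi|}+O(|\psi|^\ell).\tag{12}
$$

*Case $\psi\in\Psi_{\rm d}$.* The statistic $N^{-1/2}\sum_iX_iX_i'$ is centered under the null, and has variance at most $2$ under the null and under every pairing. Since $\sqrt N|\psi|^\ell\to\infty$, (12) shows that its mean tends to infinity in absolute value, uniformly over pairings. By (3), $K_{\mathcal P_\ell}(\psi)\to\infty$.

*Case $\psi\in\Psi_{\rm u}$.* Use the uniform prior on the pairings of kind $\psi$. Let $s$ and $s'$ be the correlations of two independent draws. By (2) and the bound $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, the $\chi^2$ divergence of the mixture from $\mathbb P_0$ satisfies, for large $\ell$,
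$$
1+\chi^2=\mathbb E\prod_i(1-s_is_i')^{-1}\le e^{N\psi^{4\ell}}\,\mathbb E\exp\Big(\sum_is_is_i'\Big).
$$
Given $s$, the sum $\sum_is_is_i'$ has mean $(\sum_is_i)^2/N$, which is $o(1)$ by (12). Up to an additive constant, it is a sum of at most $N$ draws without replacement from a population of range at most $4\psi^{2\ell}$. Hoeffding (1963) shows that $N$ such draws from a population of range $c$ have a centered sum $W$ with $\mathbb Ee^W\le e^{Nc^2/8}$. Therefore
$$
K_{\mathcal P_\ell}(\psi)\le\log(1+\chi^2)\le3N\psi^{4\ell}+o(1)\le3(\psi^2/\tau)^{2\ell}+o(1)\to0 .
$$

Proposition 1 thus applies to $\mathcal P_\ell$ for large $\ell$. ∎
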